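# A Positivity Theorem for Laplace Transforms with Application to Exact Null Controllability of Delay Systems under Control Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real entire function of Paley–Wiener type without real zeros is shown to divide the Laplace transform of a nonnegative test function, provided that its zeros near the real axis satisfy a summability condition. This theorem is applied to linear autonomous retarded systems which are to be steered exactly to the zero function by controls in a compact convex set. The origin need not be an interior point of this set. For finitely many point lags, commensurate or not, we obtain a necessary and sufficient spectral criterion, which extends Brammer's theorem to function space targets. For distributed lags whose characteristic roots satisfy the summability condition, the restricted problem is reduced to the unrestricted one. For one nonnegative input, this condition is also necessary if the roots near the real axis lie on finitely many Lipschitz curves. An explicit scalar equation shows that Brammer's conditions alone do not suffice for distributed lags.

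## 1. Introduction

This paper asks when a linear delay system can be brought to rest in finite time under pointwise control restrictions. Section 3 contains a theorem on Laplace transforms of nonnegative functions and a partial converse. In section 4, both are turned into controllability criteria.

The question arises from the maximum principle of Colonius [6] for linear delay systems with function space end condition. That result presupposes a local attainability property of the restricted system. It also requires that the optimal control keep a positive distance from the boundary of the control set on the final interval. Now let the target be the zero function, and let the controls be one-sided, as for the set $[0,9/2]$ in the example of [6]. Then the second requirement fails for every control that meets the end condition (see the proof of Lemma 4.1), and it is not clear that any such control exists. On the final interval the control is dictated by the earlier trajectory. Its sign restriction therefore becomes a restriction on the state.

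For ordinary differential systems, null controllability with one-sided controls was characterized by Saperstone and Yorke [17] and Brammer [4]; see Schmitendorf and Barmish [18] for the global problem. Besides controllability, one needs that no real eigenmode is pushed in one direction only. For delay systems without restrictions, Colonius [7] and Olbrot and Pandolfi [15] derived exact null controllability from spectral controllability for classes of retarded systems; a recent account is given in [1]. Chukwu [5] treated bounded control sets with the origin in their interior. Son [19] treated approximate controllability with constrained controls. We know of no criterion for exact null controllability with the origin on the boundary of the control set, even for one lag.

Let $\Delta(s)$ be the characteristic matrix, $B$ the input matrix, and $\Omega$ the compact convex control set. We prove the following.

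(i) With finitely many point lags, the system is locally null controllable if and only if $0\in B\Omega$, the system is spectrally controllable with inputs in the span of $B\Omega$, and Brammer's sign condition holds at the real characteristic roots. It is globally null controllable if and only if, in addition, no root has positive real part (Theorem 4.2).

(ii) For general lags the same is true, with unrestricted null controllability in place of spectral controllability, provided that there are only finitely many real roots and
$$\sum 1/|\operatorname{Im}\lambda|<\infty ,$$
the sum being taken over the nonreal roots with $|\operatorname{Im}\lambda|\le|\operatorname{Re}\lambda|$ (Theorem 4.1). This proviso always holds for point lags combined with piecewise analytic kernels.

(iii) For one input with $\Omega=[0,1]$, convergence of this series is also necessary whenever those roots lie on finitely many Lipschitz curves (Theorem 4.3). A scalar example shows that the series can diverge although there is no real root.

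The main step is to find an admissible control that leads from rest to rest and has its mean value in the interior of $\Omega$. This requires a nonnegative function of compact support whose Laplace transform vanishes at infinitely many prescribed points. The analogous problem for polynomials goes back to Poincaré [16], and convolution versions were studied by Diamond and Essén [9]. We take the idea of proving positivity by the saddle point method from work on polynomials with positive coefficients (De Angelis [8], Bergweiler and Eremenko [2]). The use of infinite convolutions of box functions is classical [13, §1.3].

## 2. Notation

$\mathcal D$ is the space of real $C^\infty$ functions on $\mathbb R$ with compact support, and $\mathcal D_+$ is the cone of its nonnegative elements. We write $\hat w(s):=\int e^{-st}w(t)\,dt$. By the Paley–Wiener–Schwartz theorem [13, §7.3], the transforms of distributions with compact support form the algebra $\mathcal P$ of entire functions $F$ with
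$$|F(s)|\le C(1+|s|)^Ne^{H|\operatorname{Re}s|}\qquad\text{for some } C,N,H .$$
An entire function is called real if it is real on $\mathbb R$. Zeros are counted with multiplicity. We abbreviate
$$\Sigma:=\{s\in\mathbb C:|\operatorname{Im}s|\le|\operatorname{Re}s|\},\qquad \langle s\rangle:=\max(1,|s|).$$

Two classical facts will be used [3, 14]:

(L) If a quotient of entire functions of exponential type is entire, then it is of exponential type (Lindelöf).

(PL) An entire function of exponential type which is polynomially bounded on some vertical line belongs to $\mathcal P$ (Phragmén–Lindelöf).

## 3. Nonnegative Multiples of an Entire Function

Given a real $G\in\mathcal P$, we look for $0\ne w\in\mathcal D_+$ such that $\hat w/G$ is entire. Clearly $G$ must have no real zeros. We begin with functions that have no zeros in $\Sigma$ at all, and then admit zeros in $\Sigma$. At the end we estimate how many such zeros are possible.

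In the first two lemmas, $F\in\mathcal P$ is real and even, $F(0)=1$, and $F$ has no zeros in $\Sigma$. In particular, $F>0$ on $\mathbb R$.

**Lemma 3.1.** *There are real numbers $\kappa_r$, $r\ge1$, and a nondecreasing function $\beta:[1,\infty)\to[1,\infty)$ with*
$$\beta(2r)\le4\beta(r),\qquad \sum_{k\ge0}2^{-k}\beta(2^k)<\infty ,$$
*such that for all $r\ge1$*
$$\log|F(s)|\le\kappa_r\operatorname{Re}s+\beta(r)\qquad\text{if }\operatorname{Re}s\ge0,\ |s|\le r,\tag{3.1}$$
$$\log F(\sigma)\ge\kappa_r\sigma-\beta(r)\qquad\text{if }0\le\sigma\le r .\tag{3.2}$$

*Proof.* Choose $C\ge1$, $N$, $H$ so that $f(s):=F(s)e^{-Hs}/(C(1+s)^N)$ has modulus at most $1$ for $\operatorname{Re}s>0$. In this half-plane, the canonical factorization of bounded analytic functions [10, Ch. II] gives
$$-\log|f(s)|=\kappa\operatorname{Re}s+\int\operatorname{Re}\frac1{s-it}\,d\nu(t)+\sum_\lambda\log\Big|\frac{s+\bar\lambda}{s-\lambda}\Big| .\tag{3.3}$$
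Here $\kappa\ge0$, $\nu$ is a nonnegative measure, $\lambda$ runs over the zeros of $F$ with positive real part, and
$$\int\frac{d\nu(t)}{1+t^2}+\sum_\lambda\frac{\operatorname{Re}\lambda}{|\lambda|^2}<\infty .$$
Define a measure $\mu$ on $[1,\infty)$ by placing the mass $d\nu(t)/\langle t\rangle$ at $\langle t\rangle$ and the mass $\operatorname{Re}\lambda/|\lambda|$ at $\langle\lambda\rangle$. Then $\int d\mu(y)/y<\infty$. Let
$$\beta_0(r):=\int\min(1,r^2/y^2)\,d\mu(y).$$
This function is nondecreasing, and $\beta_0(2r)\le4\beta_0(r)$. Moreover $\sum2^{-k}\beta_0(2^k)<\infty$, because $\sum_k2^{-k}\min(1,4^k/y^2)\le4/y$.

Fix $r\ge1$. Call a term in (3.3) *far* if $|t|>2r$, respectively $|\lambda|>2r$, and *near* otherwise. For $|s|\le r$, expansion of the far terms in powers of $s$ yields
$$\Big|\operatorname{Re}\frac1{s-it}-\frac{\operatorname{Re}s}{t^2}\Big|\le\frac{2r^2}{|t|^3},\qquad
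\Big|\log\Big|\frac{s+\bar\lambda}{s-\lambda}\Big|-\frac{2\operatorname{Re}\lambda\operatorname{Re}s}{|\lambda|^2}\Big|\le\frac{4r^2\operatorname{Re}\lambda}{|\lambda|^3}.$$
For the second estimate, use $|\lambda^{-j}-(-\bar\lambda)^{-j}|\le2j\operatorname{Re}\lambda/|\lambda|^{j+1}$. Thus the far terms add up to $k_r\operatorname{Re}s$ with an error of at most $4\beta_0(r)$, where $k_r$ is bounded in $r$.

The near terms are nonnegative for $\operatorname{Re}s>0$. At a real point $\sigma\ge1$ they satisfy
$$\operatorname{Re}\frac1{\sigma-it}\le\frac1{\langle t\rangle},\qquad
\log\Big|\frac{\sigma+\bar\lambda}{\sigma-\lambda}\Big|\le\frac{2\sigma\operatorname{Re}\lambda}{|\sigma-\lambda|^2}\le\frac{4\operatorname{Re}\lambda}{|\lambda|},$$
since $\lambda\notin\Sigma$ implies $|\sigma-\lambda|^2\ge\sigma|\lambda|/2$. Hence their total at $\sigma$ is at most $16\beta_0(r)$.

Put $\kappa_r:=H-\kappa-k_r$ and $\beta(r):=C'(\beta_0(r)+\log(1+r))$. For large $C'$ we obtain (3.1), and (3.2) for $\sigma\ge1$. Since $\kappa_r$ is bounded and $F>0$ on $[0,1]$, a further increase of $C'$ gives (3.2) for $\sigma\le1$. □

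**Lemma 3.2.** *There is $0\ne w_0\in\mathcal D_+$ such that $\hat w_0/F$ is entire.*

*Proof.* The function $S(z):=\sinh z/z$ is the transform of the uniform distribution on $[-1,1]$. For a large parameter $M$, define
$$N_k:=\lceil M\beta(2^k)\rceil,\qquad \Phi(s):=\prod_{k\ge0}S(2^{-k}s)^{N_k},\qquad W:=F\Phi .$$
Since $\sum2^{-k}N_k<\infty$, $\Phi$ is the transform of an even probability measure with compact support. It decreases faster than any power on the imaginary axis. Hence $W=\hat w_0$ for an even $w_0\in\mathcal D$, and $W(0)=1$. We show that $w_0\ge0$ for large $M$.

Fix $\sigma\ge0$ and put
$$\rho:=\langle\sigma\rangle,\qquad V:=\sum_{k\ge0}\frac{N_k}{4^k+\sigma^2},\qquad A:=V\rho^2 .$$
The term with $\rho\le2^k<2\rho$ shows that
$$A\ge M\beta(\rho)/5\ge M/5 .\tag{3.4}$$
In what follows, the positive constants $c,C,\delta,\delta_1$ are independent of $\sigma$ and $M$.

*Step 1: estimates near the real axis.* Choose $\delta\le1/4$ so that $F$ has no zeros in any of the discs $|s-\sigma|\le2\delta\rho$. This is possible, since for $\sigma\ge1$ these discs lie in $\Sigma$, and $[0,1]$ is compact. We claim that
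$$|(\log F)''(s)|\le C\beta(\rho)/\rho^2\le CV/M\qquad\text{for }|s-\sigma|\le\delta\rho .$$
For $\sigma\le1$ the first inequality follows by compactness. For $\sigma\ge1$, apply the Borel–Carathéodory inequality to $\log F(s)-\kappa_rs$ with $r=2\sigma$. By Lemma 3.1, the real part of this function is at most $\beta(r)$ on the larger disc and at least $-\beta(r)$ at its center. The second inequality follows from (3.4).

The function $(\log S)''(z)=z^{-2}-\sinh^{-2}z$ is holomorphic in the region $|\operatorname{Im}z|\le1+|\operatorname{Re}z|$, where its modulus is at most $C/(1+|z|^2)$. For real $z$ it is at least $c/(1+z^2)$. Consequently $(\log\Phi)''(\sigma)\ge cV$, and $|(\log\Phi)''(s)|\le CV$ for $|s-\sigma|\le\delta\rho$.

Let $\Psi:=\log W$ and $v:=\Psi''(\sigma)$. For large $M$ we conclude that $cV\le v\le CV$, and that $|\Psi''|\le CV$ on this disc. Cauchy's estimate gives $|\Psi'''|\le CV/\rho$ on the disc of half the radius. Hence there is $\delta_1\le\delta/2$ such that for $|\tau|\le\delta_1\rho$
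$$\Psi(\sigma+i\tau)=\Psi(\sigma)+i\tau\Psi'(\sigma)-\tfrac12v\tau^2+R(\tau),\qquad |R(\tau)|\le CV|\tau|^3/\rho\le\tfrac14v\tau^2 .\tag{3.5}$$

*Step 2: estimates away from the real axis.* The elementary inequalities $\sinh^2x\ge x^2(1+x^2/3)$ and $\sin^2y\le y^2/(1+y^2/3)$ imply
$$\Big|\frac{S(x+iy)}{S(x)}\Big|^2=\frac{x^2}{x^2+y^2}\Big(1+\frac{\sin^2y}{\sinh^2x}\Big)\le\Big(1+\frac{y^2}{3+x^2}\Big)^{-1}.$$
Therefore $|\Phi(\sigma+i\tau)|\le\Phi(\sigma)e^{-E(\tau)}$, where
$$E(\tau):=\frac12\sum_kN_k\log\Big(1+\frac{\tau^2}{3\cdot4^k+\sigma^2}\Big).$$
Let $|\tau|\ge\delta_1\rho$ and $r:=\langle\sigma+i\tau\rangle$, so that $r\le C|\tau|$. We have three lower bounds:
$$E(\tau)\ge cM\beta(r),\qquad E(\tau)\ge E(\delta_1\rho)\ge cA,\qquad E(\tau)\ge\frac M2\log\Big(1+\frac{\tau^2}{4\rho^2}\Big).$$
The first comes from the term with $r\le2^k<2r$, the second from $\log(1+x)\ge x/2$ on $[0,1]$, and the third from the term $k=0$.

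By Lemma 3.1 and the first bound,
$$|F(\sigma+i\tau)|/F(\sigma)\le e^{2\beta(r)}\le e^{E(\tau)/3}$$
for large $M$. Applying each of the other two bounds to one factor $e^{-E(\tau)/3}$, we obtain
$$\int_{|\tau|\ge\delta_1\rho}\frac{|W(\sigma+i\tau)|}{W(\sigma)}\,d\tau\le e^{-cA}\int_{\mathbb R}\frac{d\tau}{1+\tau^2/(4\rho^2)}\le C\rho e^{-cA}.\tag{3.6}$$

*Step 3: inversion.* For every $t$,
$$w_0(t)=\frac1{2\pi}\int W(\sigma+i\tau)e^{(\sigma+i\tau)t}\,d\tau .\tag{3.7}$$
Take $t=-\Psi'(\sigma)$ and substitute $\theta=\tau\sqrt v$. By (3.5) and (3.6),
$$\frac{2\pi\sqrt v\;w_0(t)}{W(\sigma)e^{\sigma t}}=\int_{|\theta|\le\delta_1\rho\sqrt v}e^{-\theta^2/2+R}\,d\theta+O(\sqrt A\,e^{-cA}).$$
Here $|R|\le\min(\theta^2/4,\,C|\theta|^3/\sqrt A)$ and $\delta_1\rho\sqrt v\ge c\sqrt A$. Since $|e^R-1|\le|R|e^{|R|}$, the right-hand side equals $\sqrt{2\pi}+O(A^{-1/2})$. In view of (3.4), we can fix $M$ so that
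$$w_0(-\Psi'(\sigma))>0\qquad\text{for all }\sigma\ge0 .$$

The function $\Psi'$ increases continuously from $\Psi'(0)=0$ to a limit $\ell$. Thus $w_0>0$ on $(-\ell,0]$, and $\ell<\infty$ because $w_0$ has compact support. Furthermore $W(\sigma)\le e^{\ell\sigma}$. For $t<-\ell$, (3.5)–(3.7) therefore give $|w_0(t)|\le C\rho e^{\sigma(t+\ell)}$, which tends to $0$ as $\sigma\to\infty$. Since $w_0$ is even, it is positive on $(-\ell,\ell)$ and zero elsewhere. □

We can now admit zeros in $\Sigma$.

**Theorem 3.1** (Positivity Theorem). *Let $G\in\mathcal P$ be real and without real zeros. Suppose that $\sum1/|\operatorname{Im}\lambda|<\infty$, where $\lambda$ runs over the zeros of $G$ in $\Sigma$. Then there is $0\ne w\in\mathcal D_+$ such that $\hat w/G$ is entire.*

*Proof.* Replacing $G$ by $G(s)G(-s)/G(0)^2$, we may assume that $G$ is even and $G(0)=1$. Define
$$G_1(s):=\prod(1-s^2/\lambda^2),$$
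with one factor for each pair $\pm\lambda$ of zeros in $\Sigma$. Since $\sum1/|\lambda|<\infty$, this is an entire function of exponential type. It is real and even.

For $\lambda\in\Sigma$ we have $\operatorname{Re}\lambda^{-2}\ge0$, so $|G_1|\ge1$ on the imaginary axis. By (L) and (PL), $F:=G/G_1$ belongs to $\mathcal P$. Thus Lemma 3.2 applies to $F$ and yields a function $w_0$.

For each zero $a+ib$ of $G_1$ with $b>0$, consider the probability measure on $[0,2\pi/b]$ with density proportional to $e^{at}$. Its transform vanishes at $a\pm ib$. The lengths $2\pi/b$ are summable. Hence the convolution of all these measures is a probability measure $\mu$ with compact support, and $\hat\mu$ is the locally uniformly convergent product of their transforms. It follows that $\hat\mu/G_1$ is entire, and $w:=\mu*w_0$ has the required properties. □

The next theorem restricts the zeros that the transform of a nonnegative function can have.

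**Theorem 3.2.** *Let $w\ge0$ be integrable, not zero a.e., and supported in $[0,T]$. Let $b:\mathbb R\to(0,\infty)$ be Lipschitz continuous with constant $\Lambda\ge1$. Then*
$$\sum_{\hat w(\lambda)=0,\ |\operatorname{Im}\lambda|\le b(\operatorname{Re}\lambda)}\frac1{b(\operatorname{Re}\lambda)}\le C_\Lambda T,$$
*where $C_\Lambda$ depends only on $\Lambda$.*

*Proof.* The function $\Psi:=\log\hat w$ is convex on $\mathbb R$, and $-T\le\Psi'\le0$. Hence $\int\Psi''\le T$. Put $R:=b/(2\Lambda)$. If $|x-\sigma|\le R(\sigma)$, then
$$R(\sigma)/2\le R(x)\le3R(\sigma)/2 .\tag{3.8}$$
Let $n(\sigma)$ be the number of zeros occurring in the sum which satisfy $|\operatorname{Re}\lambda-\sigma|\le R(\sigma)/2$. By (3.8), they also satisfy $|\operatorname{Im}\lambda|\le3\Lambda R(\sigma)$.

Consider $f(s):=\hat w(s)e^{-(s-\sigma)\Psi'(\sigma)}/\hat w(\sigma)$. Since $|\hat w(s)|\le\hat w(\operatorname{Re}s)$, we have
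$$\log|f(s)|\le R(\sigma)\int_{|x-\sigma|\le R(\sigma)}\Psi''(x)\,dx\qquad\text{for }|\operatorname{Re}s-\sigma|<R(\sigma).$$
Map this strip conformally onto the unit disc, sending $\sigma$ to $0$. The zeros counted by $n(\sigma)$ go into a smaller concentric disc, whose radius depends only on $\Lambda$. As $f(\sigma)=1$, Jensen's formula gives
$$\frac{n(\sigma)}{R(\sigma)^2}\le\frac{C_\Lambda}{R(\sigma)}\int_{|x-\sigma|\le R(\sigma)}\Psi''(x)\,dx .$$
Integrate over $\sigma\in\mathbb R$. By Fubini's theorem and (3.8), the right-hand side contributes at most $6C_\Lambda T$. A zero with real part $a$ is counted for all $\sigma$ with $|\sigma-a|\le R(a)/4$. It therefore contributes at least $1/(3R(a))$ to the left-hand side. □

## 4. Null Controllability of Linear Delay Systems

We first state the problem and derive necessary conditions. Theorem 3.1 then shows that they are sufficient under a condition on the characteristic roots. For point lags this condition always holds, and the criterion becomes purely spectral. Finally, we examine what happens when the condition on the roots fails.

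*Problem 1:* Given $\varphi_0\in C:=C([-h,0],\mathbb R^n)$, find $T>0$ and a measurable control $u$ such that
$$\dot x(t)=\int_{[-h,0]}d\eta(\theta)\,x(t+\theta)+Bu(t)\qquad\text{for a.e. }t\in[0,T],\tag{4.1}$$
$$x_0=\varphi_0,\qquad x_T=0,\tag{4.2}$$
$$u(t)\in\Omega\qquad\text{for a.e. }t\in[0,T].\tag{4.3}$$
Here $h>0$, $x_t(\theta):=x(t+\theta)$, $\eta$ is a finite real $n\times n$ matrix measure, $B$ is a real $n\times m$ matrix, and $\emptyset\ne\Omega\subset\mathbb R^m$ is compact and convex.

We say that $u$ *steers $\varphi_0$ to zero* if (4.1) and (4.2) hold. The system is *locally null controllable* if Problem 1 is solvable for all $\varphi_0$ in a neighborhood of $0\in C$. It is *globally null controllable* if Problem 1 is solvable for all $\varphi_0\in C$.

Define
$$\Delta(s):=sI-\int e^{s\theta}d\eta(\theta),\qquad q:=\det\Delta\in\mathcal P,\qquad \mathfrak B:=\operatorname{span}B\Omega .$$
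The zeros of $q$ are called *roots*. In every half-plane $\operatorname{Re}s\ge\gamma$ we have $q(s)=s^n(1+O(1/|s|))$. So such a half-plane contains only finitely many roots, and (L) and (PL) imply:
$$\text{if }F\in\mathcal P\text{ and }F/q\text{ is entire, then }F/q\in\mathcal P.\tag{4.4}$$
There is at least one root, since otherwise $q(s)=ce^{as}$.

Consider the following conditions, in which $p$ denotes a row vector.

(a) $0\in B\Omega$.

(b) Every $\varphi_0\in C$ can be steered to zero by a bounded control with $Bu(t)\in\mathfrak B$.

(b′) If $\lambda\in\mathbb C$, $0\ne p\in\mathbb C^n$ and $p\Delta(\lambda)=0$, then $pB\omega\ne0$ for some $\omega\in\Omega$.

(c) If $\lambda\in\mathbb R$, $0\ne p\in\mathbb R^n$ and $p\Delta(\lambda)=0$, then $pB\omega>0$ for some $\omega\in\Omega$.

(d) No root has positive real part.

**Lemma 4.1.** *Local null controllability implies* (a), (b) *and* (c). *Condition* (b) *implies* (b′). *Global null controllability implies* (d).

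*Proof.* Let $u$ solve Problem 1. For a.e. $t$ in a left neighborhood of $T$ we have $\dot x(t)=0$, hence
$$Bu(t)=-\int d\eta(\theta)\,x(t+\theta).$$
The right-hand side is continuous and vanishes at $t=T$. Since $B\Omega$ is closed, (a) follows. Condition (b) follows by scaling.

Now let $u$ be any bounded control steering $\varphi_0$ to zero. Regard $x$ and $u$ as functions on $[0,\infty)$ which vanish after $T$. The Laplace transform of (4.1) is
$$\Delta(s)\hat x(s)=B\hat u(s)+\Gamma_s\varphi_0,\qquad \Gamma_s\varphi:=\varphi(0)+\int d\eta(\theta)\int_\theta^0e^{s(\theta-r)}\varphi(r)\,dr .$$
If $p\Delta(\lambda)=0$, it follows that
$$p\Gamma_\lambda\varphi_0=-\int_0^Te^{-\lambda t}pBu(t)\,dt .\tag{4.5}$$
For $p\ne0$ the functional $p\Gamma_\lambda$ is nonzero, as one sees from functions concentrated near $\theta=0$. Thus (b) implies (b′).

If (c) fails, (4.5) makes such a functional nonnegative on a neighborhood of $0$. If $\operatorname{Re}\lambda>0$ and the system is globally null controllable, (4.5) makes it bounded on all of $C$. Both are impossible. □

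Suppose that (a) holds, say $B\omega^*=0$ with $\omega^*\in\Omega$. Replace $\Omega$ by $\Omega-\omega^*$, and $\mathbb R^m$ by the span of this set. This changes neither the solvability of Problem 1 nor the conditions above. So in the proofs of sufficiency we may assume
$$0\in\Omega,\qquad \operatorname{int}\Omega\ne\emptyset,\qquad \operatorname{Im}B=\mathfrak B.\tag{4.6}$$

A bounded control with compact support in $[0,\infty)$ is called a *loop* if its trajectory with zero initial function vanishes for large $t$. The condition on the roots which we need is:
$$\text{there are only finitely many real roots, and}\quad\sum_{q(\lambda)=0,\ \lambda\in\Sigma\setminus\mathbb R}\frac1{|\operatorname{Im}\lambda|}<\infty .\tag{4.7}$$

**Lemma 4.2.** *Assume* (4.6), (4.7) *and* (c). *Then there is a loop*
$$w=\sum_{j=0}^Jw_j\omega_j,\qquad w_j\in\mathcal D_+,\quad\omega_j\in\Omega,$$
*with $w_0\ne0$ and $\omega_0\in\operatorname{int}\Omega$.*

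*Proof.* We first deal with the real roots. For $v\in\mathcal D^m$, let $\Pi v$ be the finite list of coefficients of the principal parts of $\Delta^{-1}B\hat v$ at these roots. Let $\mathcal K$ be the cone of finite sums $\sum v_j\omega_j$ with $v_j\in\mathcal D_+$ and $\omega_j\in\Omega$. We claim that
$$\Pi\mathcal K=\Pi\mathcal D^m .\tag{4.8}$$

Otherwise there is a linear functional which is nonzero on the finite dimensional space $\Pi\mathcal D^m$ and nonpositive on the convex cone $\Pi\mathcal K$. Its value at $\Pi v$ can be written, with real polynomial rows $c_\lambda$, as
$$\sum_{\lambda\text{ real}}\operatorname{Res}_{s=\lambda}c_\lambda(s)\Delta(s)^{-1}B\hat v(s)=\int\psi(t)Bv(t)\,dt,$$
where
$$\psi(t):=\sum_{\lambda\text{ real}}\operatorname{Res}_{s=\lambda}e^{-st}c_\lambda(s)\Delta(s)^{-1}.$$
Thus $\psi\not\equiv0$, and $\psi(t)B\omega\le0$ for all $t\in\mathbb R$ and $\omega\in\Omega$.

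Let $\lambda$ be the largest real root at which $c_\lambda\Delta^{-1}$ has a pole, and let $p(s-\lambda)^{-k-1}$ be the leading term there. Multiplication by $\Delta(s)$ shows that $p\Delta(\lambda)=0$. Moreover,
$$\psi(-t)=(p+o(1))\,t^ke^{\lambda t}/k!\qquad\text{as }t\to\infty .$$
Hence $pB\omega\le0$ on $\Omega$. This contradicts (c) and proves (4.8).

Choose $\omega_0\in\operatorname{int}\Omega$ and $0\ne v_0\in\mathcal D_+$. By (4.8), there is $v'\in\mathcal K$ such that $v:=v_0\omega_0+v'$ satisfies $\Pi v=0$. Then $\Delta^{-1}B\hat v$ has no real poles.

Write $q=q_0G$, where the real polynomial $q_0$ carries exactly the real roots. By (4.7), Theorem 3.1 applies to $G$ and yields $0\ne w_*\in\mathcal D_+$ with $\hat w_*/G$ entire. Let $w$ be a translate of $w_**v$ supported in $[0,\infty)$. It has the required form, and
$$\Delta^{-1}B\hat w=(\operatorname{adj}\Delta)B\hat w/q$$
has neither real nor nonreal poles. By (4.4), its components belong to $\mathcal P$. For large $\operatorname{Re}s$ this function is the transform of the trajectory of $w$. That trajectory therefore has compact support. □

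Our central result on Problem 1 now follows.

**Theorem 4.1** (Null Controllability Theorem). *Assume* (4.7). *The system is locally null controllable if and only if* (a), (b) *and* (c) *hold. In that case, one time $T$ serves for a whole neighborhood of $0\in C$. The system is globally null controllable if and only if* (a), (b), (c) *and* (d) *hold.*

*Proof.* Necessity is contained in Lemma 4.1. Assume (a), (b), (c), and normalize as in (4.6).

Let $C_k$ be the set of initial functions which can be steered to zero in time $k$ with $\|u\|_\infty\le k$. It is convex and symmetric, and it is closed by weak* compactness. By (b), these sets cover $C$. Baire's theorem gives $T_0$ and $K_0$ such that every $\varphi\in C$ can be steered to zero in time $T_0$ with $\|u\|_\infty\le K_0\|\varphi\|$.

Take the loop of Lemma 4.2, scaled so that $\sum_j\int w_j=1$. Choose $c$ such that all $w_j$ and the trajectory of $w$ vanish outside $[0,c-h]$. For $T\ge2c+T_0$ put
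$$w^T:=w*1_{[0,T-c]} .$$
This control steers $0$ to zero in time $T$. Its values are convex combinations of $0$ and the $\omega_j$, so they lie in $\Omega$. On $[c,T-c]$ it equals the constant
$$\bar\omega:=\sum_j\Big(\int w_j\Big)\omega_j\in\operatorname{int}\Omega .$$

Given $\varphi_0$, let the uncontrolled system run until time $c$. Then steer the resulting state to zero on $[c,c+T_0]$ without restrictions. This defines a control $v$ which vanishes outside $[c,c+T_0]$ and satisfies $\|v\|_\infty\le K_1\|\varphi_0\|$. By linearity, $u:=w^T+v$ steers $\varphi_0$ to zero in time $T$. For small $\|\varphi_0\|$ it takes its values in $\Omega$, and even in $\operatorname{int}\Omega$ on $[c,T-c]$. This proves the local assertions.

Now assume also (d). We use the spectral decomposition of $C$ with respect to the roots on the imaginary axis [11, Ch. 7]. The coordinates $\xi(t)\in\mathbb R^d$ of the projection of $x_t$ satisfy an equation
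$$\dot\xi=J\xi+B_cu,$$
where all eigenvalues of $J$ are purely imaginary. If $\xi(t_0)=0$ and $u=0$ after $t_0$, then $x_t\to0$. By the local result, it thus suffices to steer every $\xi$ to $0$ with controls in $\Omega$.

The local result does this in time $T$ for all $\xi$ in a ball $U$ of some radius $\varepsilon$ about $0$. By concatenation, every point of the convex set
$$\bigcup_N\ \sum_{j=0}^{N}e^{-jTJ}U$$
can be steered to $0$. The support function of this set in a direction $p\ne0$ equals $\varepsilon\sum_j|pe^{-jTJ}|$. This is infinite, because all eigenvalues of $e^{-TJ}$ have modulus $1$. Hence the set is $\mathbb R^d$. □

We next verify (4.7) and (b) for the usual classes of systems. A function is called *piecewise analytic* if its support is covered by finitely many compact intervals, inside each of which it agrees with a function analytic in a neighborhood of that interval.

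**Lemma 4.3.** *If $\eta$ consists of finitely many point masses and a piecewise analytic density, then $\Sigma$ contains only finitely many roots. In particular,* (4.7) *holds.*

*Proof.* Consider the distributions which are sums of a piecewise analytic function and finitely many derivatives (of order $\ge0$) of point masses. This class is closed under convolution, so $q$ is the transform of one of its members. Let $\tau$ be the right end of the support of that distribution. Either there is a point term at $\tau$, or the last analytic piece vanishes at $\tau$ to finite order only. In both cases, repeated integration by parts gives
$$q(s)=e^{-s\tau}\big(cs^k+O(|s|^{k-1})\big)\qquad\text{as }|s|\to\infty,\ s\in\Sigma,\ \operatorname{Re}s<0,$$
with $c\ne0$ and an integer $k$. The right half-plane contains only finitely many roots in any case. □

The following statement about unrestricted controls is of the type proved in [7, 15]. We do not claim it as new, but include a proof for arbitrary point lags.

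**Lemma 4.4.** *If $\eta$ consists of finitely many point masses, then* (b′) *implies* (b).

*Proof.* We may replace $B$ by a matrix with image $\mathfrak B$. Then (b′) says that the maximal minors of $[\Delta(s),B]$ have no common zero. Since the roots are countable, some real linear combination $F$ of these minors vanishes at no root.

Let $\mathcal R$ be the ring of finite real sums $\sum c_ke^{-s\tau_k}$ with $\tau_k\ge0$. Then $\Delta=sI-A$ for a matrix $A$ over $\mathcal R$, and $F=P(s)$ for a polynomial $P$ with coefficients in $\mathcal R$. Write
$$\chi(y):=\det(yI-P(A))=y^j\big(\pi+y\chi_1(y)\big),\qquad 0\ne\pi\in\mathcal R,\quad\chi_1\in\mathcal R[y].$$
The matrix $P(s)I-P(A)$ has the factor $sI-A$, so $q$ divides $\chi(F)$. Because $F$ vanishes at no root, (4.4) yields
$$\pi+F\chi_1(F)=qG\qquad\text{with }G\in\mathcal P .$$

In some left half-plane, the term of $\pi$ with the largest $\tau_k$ dominates, so $|\pi|$ is bounded below there. In that half-plane we obtain
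$$|q(s)|+|F(s)|\ge c(1+|s|)^{-N}e^{-H|\operatorname{Re}s|}$$
for suitable constants. Such a bound also holds in the complementary half-plane, where $|q(s)|\ge1$ for large $|s|$ and $q,F$ have no common zero. By Hörmander's theorem [12], this bound on $\mathbb C$ implies that $q$ and $F$ generate $\mathcal P$ as an ideal.

By Cramer's rule, each maximal minor times $I$ has the form $\Delta X_1+BY_1$ with matrices over $\mathcal P$. Hence there are matrix distributions $X,Y$ with compact support such that
$$\Delta\hat X+B\hat Y=I .$$
Taking real parts, we may assume that they are real.

Let $y$ be the uncontrolled solution with initial function $\varphi_0$. It is of class $C^k$ for $t>kh$. Choose a smooth function $\vartheta$ equal to $1$ for $t\le a$ and to $0$ for $t\ge a+1$. Then $\vartheta y$ solves (4.1) with $Bu$ replaced by a function $g$ supported in $[a,a+1+h]$. For large $a$, the functions $X*g$ and $Y*g$ are of class $C^1$ and have compact support in $(0,\infty)$. The pair
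$$x:=\vartheta y-X*g,\qquad u:=Y*g$$
then satisfies (4.1), and (4.2) for large $T$. □

**Theorem 4.2.** *Consider the system*
$$\dot x(t)=\sum_{j=0}^rA_jx(t-h_j)+Bu(t),\qquad u(t)\in\Omega,$$
*with arbitrary lags $h_j\in[0,h]$ and compact convex $\Omega$. It is locally null controllable if and only if* (a), (b′) *and* (c) *hold. It is globally null controllable if and only if* (d) *holds as well.*

*Proof.* Combine Theorem 4.1 with Lemmas 4.1, 4.3 and 4.4. □

For distributed lags, (4.7) is a genuine requirement.

**Theorem 4.3.** *Let $m=1$ and $\Omega=[0,1]$. Suppose that the roots in $\Sigma$ with positive imaginary part lie on finitely many curves $\operatorname{Im}s=b(\operatorname{Re}s)$, where each $b:\mathbb R\to(0,\infty)$ is Lipschitz continuous. Then the system is locally null controllable if and only if* (b) *holds, there is no real root, and*
$$\sum_{q(\lambda)=0,\ \lambda\in\Sigma}\frac1{|\operatorname{Im}\lambda|}<\infty .$$

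*Proof.* Here (a) holds, and (c) means that there is no real root. In view of Theorem 4.1 and Lemma 4.1, it remains to derive convergence of the series from local null controllability.

By (4.5), there are arbitrarily small $\varphi_0$ which cannot be steered to zero by $u=0$. Add the solutions of Problem 1 for such a $\varphi_0$ and for $-\varphi_0$, both extended by zero. The result is a nonzero loop $w\ge0$. Its trajectory $z$ has compact support and satisfies
$$q\hat z=(\operatorname{adj}\Delta)B\,\hat w .$$
Up to sign, $q$ and the components of $(\operatorname{adj}\Delta)B$ are the maximal minors of $[\Delta,B]$. By (b′) they have no common zero. Hence $\hat w/q$ is entire. Now apply Theorem 3.2 to each of the curves. □

**Remark 4.1.** Let $\Omega$ be a closed convex cone, and use bounded controls. Under (4.7), every initial function can be steered to zero if and only if (b) and (c) hold. Necessity follows as in Lemma 4.1. For sufficiency, intersect $\Omega$ with the unit ball, apply Theorem 4.1, and scale.

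**Remark 4.2.** Convexity of $\Omega$ cannot be dropped. By Theorem 4.2, the equation $\dot x(t)=-x(t-1)+u(t)$ is locally null controllable for $\Omega=[0,1]$. For $\Omega=\{0,1\}$, the end condition gives $x(t-1)\in\{0,1\}$ on the final interval, and continuity forces $x(t-1)=0$ there. Repeating this argument, one finds $\varphi_0=0$.

**Remark 4.3.** The proof of Theorem 4.1 also bears on degenerate multipliers. Consider the optimal control problem of [6] with target $0$, under (4.6), (b′) and (c), with $\varphi_0$ small and $T\ge2c+T_0$. Suppose that its maximum principle holds with $l_0=0$ and adjoint variable $\psi$. By the adjoint equation, $\int\psi Bu\,dt$ has the same value for all controls steering $\varphi_0$ to zero in time $T$. So every such control with values in $\Omega$ satisfies the maximum condition. One of them is interior on $[c,T-c]$. Hence $\psi B=0$ a.e. on this interval.

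**Remark 4.4.** If (4.7) fails, we obtain a complete answer only in the situation of Theorem 4.3. We also do not determine the minimal time in which the system can be brought to rest.

We conclude with a family of scalar equations, all of which satisfy (a), (b), (c) and (d). Whether they are null controllable depends on a lower order term of the kernel.

*Example:* For $\alpha>0$ let
$$g(r):=1+\operatorname{Re}\frac{r^{i}}{\Gamma(1+i)}+\frac{r^\alpha}{\Gamma(1+\alpha)},\qquad r>0,$$
where $\Gamma$ is the gamma function, and consider
$$\dot x(t)=-Kx(t)-\int_0^1g(r)\,x(t-1+r)\,dr+u(t),\qquad u(t)\in[0,1].$$
For $K$ sufficiently large, depending on $\alpha$, the following statements hold.

(i) There are no real roots and no roots with $\operatorname{Re}\lambda\ge0$, and condition (b) is satisfied.

(ii) Apart from finitely many, the roots in $\Sigma$ form conjugate pairs $\lambda_k,\bar\lambda_k$ with
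$$\operatorname{Re}\lambda_k\sim-e^{\zeta_k},\qquad \operatorname{Im}\lambda_k\sim\sqrt2\,e^{(1-\alpha/2)\zeta_k},\qquad\zeta_k:=(2k+1)\pi .$$

(iii) For $\alpha<2$ the system is globally null controllable. For $\alpha\ge2$ it is not even locally null controllable.

ad (i): We have
$$q(-z)=K-z+e^z\int_0^1g(r)e^{-zr}dr,\qquad \int_0^\infty g(r)e^{-zr}dr=\frac{1+\cos\log z+z^{-\alpha}}z ,$$
the second formula for $\operatorname{Re}z>0$. The integral over $[1,\infty)$ is $O(e^{-\operatorname{Re}z})$. Hence, for each fixed $K$,
$$ze^{-z}q(-z)=1+\cos\log z+z^{-\alpha}+O(|z|^{-\alpha-1})\qquad\text{as }|z|\to\infty,\ |\arg z|\le\pi/3 .\tag{4.9}$$
For $K=0$, it follows that $q(s)>0$ for all real $s$ of large modulus. Since $K$ enters additively, $q>0$ on $\mathbb R$ for large $K$. If $K>\int_0^1|g|$, there is no root with $\operatorname{Re}\lambda\ge0$.

For (b), join $\varphi_0(0)$ linearly to $0$ on $[0,1]$, continue by $0$, and read off $u$ from the equation.

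ad (ii): Put $z=e^\zeta$ in (4.9). The zeros of $1+\cos\zeta$ are the double zeros $\zeta_k$. By Rouché's theorem, for large $k$ there are exactly two zeros of $q(-e^\zeta)$ near $\zeta_k$, and there are no others with $|\operatorname{Im}\zeta|\le\pi/4$ and large real part. They satisfy
$$\tfrac12(\zeta-\zeta_k)^2=-e^{-\alpha\zeta_k}(1+o(1)).$$
Thus $\zeta=\zeta_k\pm i\sqrt2\,e^{-\alpha\zeta_k/2}(1+o(1))$, and (ii) follows.

ad (iii): By (ii), the series $\sum1/\operatorname{Im}\lambda_k$ converges exactly for $\alpha<2$. In this case Theorem 4.1 applies. For every $\alpha$, the polygon through the points $\lambda_k$, continued horizontally to the right, is the graph of a positive Lipschitz function. Each of the finitely many remaining roots in $\Sigma$ with positive imaginary part lies on a horizontal line. So Theorem 4.3 gives the assertion for $\alpha\ge2$.

For $\alpha=2$ we have $\operatorname{Im}\lambda_k\to\sqrt2$. Thus the equation is exponentially stable, it is null controllable without restrictions, and its roots keep a positive distance from the real axis. Nevertheless, there are arbitrarily small initial functions which no control with values in $[0,1]$ brings to rest in finite time.
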